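# How Much of the Gibbs Majorisation Polytope Is Reachable? Coherent Control versus the Toy Model for Thermal Spin Ladders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Starting from thermal equilibrium, how closely can one approach an arbitrary state majorised by the Gibbs state? We consider $n$ equidistant levels with switchable relaxation through the spin ladder operators. The level spacing and the temperature $0<T<\infty$ are fixed, and there is no limit on control time or on the number of switchings. For the toy model, whose controls are permutations, majorisation by the Gibbs state is a known outer bound on the reachable set. We show that this bound persists under full unitary control and then becomes asymptotically exact: the worst-case trace-norm error has exact order $n^{-4/3}\log n$. For the toy model and $n\ge3$, the error stays above a positive constant independent of $n$. The two models reach the same spectra from equilibrium only for a qubit.

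## 1. Introduction

Consider the bilinear control system $\Sigma$ on $n\times n$ density matrices,

$$\dot\rho=-\mathrm i\Big[H_0+\sum\nolimits_j v_j(t)H_j,\rho\Big]+\gamma(t)L(\rho),\tag{1}$$

with piecewise constant controls $v_j(t)\in\mathbb R$ and $\gamma(t)\in\{0,1\}$. Throughout, we assume that every unitary conjugation can be implemented while $\gamma=0$, and that $H_0=\omega\operatorname{diag}(1,\dots,n)$ with $\omega>0$. A bath of temperature $T$ enters through $q=e^{-\omega/T}\in[0,1]$ and

$$L=L_J+qL_{J^\dagger},\qquad J=\sum_{k=1}^{n-1}a_kE_{k,k+1},\qquad a_k=\sqrt{k(n-k)}.\tag{2}$$

Here $L_V(\rho)=V\rho V^\dagger-\frac12(V^\dagger V\rho+\rho V^\dagger V)$, and the $E_{ij}$ are the matrix units. Up to the unit of time, this is the equidistant model of Schulte-Herbrüggen, vom Ende and Dirr (2020). Diagonal states stay diagonal under $e^{tL}$ and relax to the Gibbs vector $d\propto(1,q,\dots,q^{n-1})$. The *toy model* $\Lambda$ alternates this relaxation of probability vectors with permutations of their entries.

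*Specification of the Problem.* Write $x^\downarrow$ for the decreasing rearrangement of a probability vector $x$. Majorisation $x\prec y$ means that no partial sum of $x^\downarrow$ exceeds the corresponding partial sum of $y^\downarrow$. For matrices it refers to the spectra. We compare three compact sets of decreasing probability vectors:

- $\mathcal T_n$, the vectors $x^\downarrow$ with $x\in\overline{\mathfrak{reach}_\Lambda(d)}$;
- $\mathcal Q_n$, the spectra of the states in $\overline{\mathfrak{reach}_\Sigma(\operatorname{diag}d)}$;
- $\mathcal P_n$, all decreasing $x\prec d$.

For $\mathcal A=\mathcal T_n$ or $\mathcal Q_n$, put

$$\operatorname{gap}(\mathcal A)=\max_{y\in\mathcal P_n}\ \min_{x\in\mathcal A}\|x-y\|_1 .$$

This is also the worst-case error in trace norm, since the trace-norm distance between two unitary orbits is the $\ell^1$-distance between their ordered spectra.

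For fixed $0<q<1$ and all $n\ge3$ we prove that $\mathcal T_n\subsetneq\mathcal Q_n\subsetneq\mathcal P_n$ and

$$\operatorname{gap}(\mathcal T_n)\ge c_q,\qquad c_q\frac{\log n}{n^{4/3}}\le\operatorname{gap}(\mathcal Q_n)\le C\frac{\log n}{n^{4/3}}.$$

The positive constants $c,C$ are absolute, $c_q$ depends only on $q$, and all may change from line to line. The symbol $\asymp$ denotes equality up to absolute constant factors.

## 2. State-of-the-Art

At $T=0$, both models approximately reach all their states (Dirr et al. 2019). At positive temperature one has the following bound.

**Theorem 1** (Dirr et al. 2019; Schulte-Herbrüggen et al. 2020; vom Ende et al. 2023). *Let $0<q<1$. Given $x_0$, let $z$ be the decreasing extreme point of the $d$-majorisation polytope of $x_0^\downarrow$ that majorises this whole polytope. Then $\mathfrak{reach}_\Lambda(x_0)\subseteq\{x:x\prec z\}$. In particular, $\mathcal T_n\subseteq\mathcal P_n$.*

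The partial sums of this $z$ are the values of a concave function, the thermomajorisation curve of $x_0^\downarrow$, at the partial sums of $d$ (vom Ende and Dirr 2022). Hence $z_k/d_k$ is non-increasing, that is,

$$z_{k+1}\le qz_k\qquad(1\le k<n).\tag{3}$$

We call a probability vector satisfying (3) *cold*.

Theorem 1 concerns permutations only. The outlook of Schulte-Herbrüggen et al. (2020) points out that the operator version of $d$-majorisation gives no equally simple bound for $\Sigma$. The toy model was solved for $n=3$ by vom Ende et al. (2023). Malvetti (2024) remarks that controls other than permutations might improve on toy-model results.

For unital noise, every state majorised by the initial one is approximately reachable if the noise comes from a single non-scalar normal Lindblad term (Bergholm et al. 2016). Styliaris et al. (2019) classified the unital generators with this property. We borrow two ideas from their paper: combining the Schur–Horn theorem with dephasing, and using the mixing of just two levels as a test case. The generator (2) is not unital for $q<1$, and $J$ is nilpotent. We shall determine how well it can nevertheless imitate dephasing.

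## 3. Relation to Eigenvalue Dynamics

A *protocol* is a finite sequence of unitary conjugations and relaxation periods $e^{tL}$. Time is counted only during relaxation. Since $[H_0,\cdot\,]$ commutes with $L$, every protocol can be realised in (1). Conversely, Trotter's formula approximates every solution of (1) by protocols. So $\overline{\mathfrak{reach}_\Sigma(\rho_0)}$ is the closure of the set of protocol outputs.

Write $V\sim J$ if $V$ is unitarily similar to $J$. Reversing the order of the levels shows $J^\dagger\sim J$. Thus, for $V\sim J$, both $L_V+qL_{V^\dagger}$ and $L_{V^\dagger}+qL_V$ are unitary conjugates of $L$. Adding them and using Trotter's formula gives the usual averaging principle (cf. Dive et al. 2015; Malvetti et al. 2023):

**(Av)** If $\bar L$ is a convex combination of generators $L_V+L_{V^\dagger}$ with $V\sim J$, then $e^{t\bar L}$ is a limit of protocols for every $t\ge0$.

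The averaging is done by deterministic switching. Randomised controls are not admitted in either model.

Let $x(t)$ be the decreasing spectrum along a protocol. On each relaxation period the state is analytic in $t$, so it has analytic eigenvalues and orthonormal eigenvectors (Rellich's theorem; Kato 1980, Ch. II, §6). Thus $x(t)$ is continuous and piecewise analytic. Let $\varphi_i$ be the eigenvector belonging to $x_i$, and put $V_{ij}=\langle\varphi_i,J\varphi_j\rangle$. Outside finitely many times, $\dot x_i=\langle\varphi_i,L(\rho)\varphi_i\rangle$. For every $p\in\mathbb R^n$ this gives

$$p\cdot\dot x=\sum_{i\ne j}|V_{ij}|^2(p_i-p_j)(x_j-qx_i).\tag{4}$$

This is the reduced system studied by Rooney et al. (2018) and Malvetti et al. (2023). In $\Sigma$, any $V\sim J$ can be selected at a given instant. In $\Lambda$, the matrix $V$ arises from $J$ by a simultaneous permutation of rows and columns.

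Define the weight of the $k$-th cut by

$$\ell_k=\sum_{i\le k<j}\big(|V_{ij}|^2+|V_{ji}|^2\big).$$

For $i\le k<j$, both $qx_i-x_j$ and $x_i-qx_j$ are at least $qx_k-x_{k+1}$. So (4) yields

$$-\tfrac{d}{dt}(x_1+\dots+x_k)\ge\ell_k(qx_k-x_{k+1}).$$

Given a cold vector $z$, introduce the *deficits* $u_k=\sum_{i\le k}(z_i-x_i)$, with $u_0=u_n=0$. Substituting $x_k=z_k-u_k+u_{k-1}$ and using (3), we get

$$\dot u_k\ge\ell_k\big(qu_{k-1}-(1+q)u_k+u_{k+1}\big)\qquad(1\le k<n).\tag{5}$$

## 4. The Ladder Operator and Normal Matrices

We need three facts about the matrices $V\sim J$. The first is the planar uncertainty relation for a spin, whose exponent $2/3$ is due to He et al. (2011); see also Dammeier et al. (2015). We include a proof of the form used here.

**Lemma 1.** *For all $n\ge2$ and $V\sim J$ one has $\ell_1\ge cn^{2/3}$.*

*Proof.* For some unit vector $f$ we have

$$\ell_1=\|Jf\|^2+\|J^\dagger f\|^2-2|m|^2,\qquad m=\langle f,Jf\rangle .$$

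This is positive, because $J$ and $J^\dagger$ have no common eigenvector. By compactness it suffices to treat large $n$.

Multiplying $f_k$ by a suitable $e^{\mathrm ik\theta}$, we may assume $0\le m\le n/2$. Put $f_0=f_{n+1}=0$ and $p_k=|f_k|^2$. Then $\ell_1=\|(J-m)f\|^2+\|(J^\dagger-m)f\|^2=\sum_{k=0}^n\epsilon_k$, where

$$\begin{aligned}\epsilon_k&=|a_kf_{k+1}-mf_k|^2+|a_kf_k-mf_{k+1}|^2\\&=\tfrac12(a_k-m)^2|f_k+f_{k+1}|^2+\tfrac12(a_k+m)^2|f_k-f_{k+1}|^2.\end{aligned}$$

Suppose first that $m\le n/4$. The inequality of arithmetic and geometric means gives $\epsilon_k\ge|a_k^2-m^2|\,|p_k-p_{k+1}|$. With $\phi_k=(1-2k/n)(a_k^2-m^2)$ it follows that

$$\ell_1\ge\sum_{k=0}^n\phi_k(p_k-p_{k+1})=\sum_{k=1}^np_k(\phi_k-\phi_{k-1}).$$

Direct computation shows

$$n(\phi_k-\phi_{k-1})=n^2-1+2m^2-3(a_k^2+a_{k-1}^2),\qquad\sum_kp_k(a_k^2+a_{k-1}^2)=\ell_1+2m^2.$$

Therefore $(n+3)\ell_1\ge n^2-1-4m^2$, and so $\ell_1\ge cn$.

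Now let $m>n/4$ and put $s=\sqrt{2\ell_1}$. From $\epsilon_k\ge\frac12m^2|f_k-f_{k+1}|^2$ and Cauchy–Schwarz,

$$\max_kp_k\le\tfrac12\sum_k|p_k-p_{k+1}|\le s/m\le4s/n.$$

Since also $\epsilon_k\ge(a_k-m)^2p_k$, the indices with $|a_k-m|\le s$ carry at least half the mass of $p$. For these indices $|a_k^2-m^2|\le sn$. As $a_k^2=n^2/4-(k-n/2)^2$, there are at most $2\sqrt{2sn}+2$ of them. Hence $\frac12\le(2\sqrt{2sn}+2)\,4s/n$, which forces $s\ge cn^{1/3}$. ∎

The second fact provides a whole basis in which $J$ is nearly diagonal. It rests on the gradual exchange technique of Berg (1975), which Herrera (2022) applies to spin representations. We let the exchange length vary along the ladder, so that the first basis vectors meet the bound of Lemma 1 on average.

**Lemma 2.** *Let $n$ be sufficiently large and $M=\lceil n^{2/3}\rceil$. There are a matrix $W=\operatorname{diag}(\nu)+F\sim J$ and a partition of $\{1,\dots,n\}$ into consecutive intervals $I_0,\dots,I_M$ with the following properties.*

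*(a) $|I_i|\ge2$ and $|I_i|\asymp M/\sqrt{i+1}$.*

*(b) On each $I_i$, the numbers $\nu_\alpha$ have equal modulus and sum to zero. Moreover, $|\nu_\alpha|\ge n/4$ for $\alpha\le3n/4+1$.*

*(c) $F_{\alpha\beta}=0$ whenever $\alpha\in I_i$, $\beta\in I_j$ and $|i-j|>1$. Moreover,*

$$\sum_{\alpha\in I_i}\sum_{\beta=1}^n\big(|F_{\alpha\beta}|^2+|F_{\beta\alpha}|^2\big)\le CM(i+1)|I_i|.$$

*Proof.* We construct a basis for the shift $J^\dagger e_k=a_ke_{k+1}$, using $n^2\asymp M^3$ throughout.

*Blocks.* Put $h=\lfloor n/2\rfloor$, $m_i=\lfloor h\sqrt{i/M}\rfloor$ and $w_i=m_i-m_{i-1}$. For large $n$ we have $w_i\asymp M/\sqrt i$ and $w_i\ge2$ for $1\le i\le M$. Block $i$ is spanned by

$$e^-_{i,t}=e_{h-m_i+t},\qquad e^+_{i,t}=e_{n-h+m_{i-1}+t}\qquad(1\le t\le w_i).$$

The blocks partition the standard basis, apart from $e_{h+1}$ when $n$ is odd. With $\vartheta_t=\frac\pi2\frac{t-1}{w_i-1}$, another orthonormal basis of block $i$ is

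$$\xi_{i,t}=\cos\vartheta_t\,e^+_{i,t}+\sin\vartheta_t\,e^-_{i,t},\qquad\eta_{i,t}=\cos\vartheta_t\,e^-_{i,t}-\sin\vartheta_t\,e^+_{i,t}.$$

*Rings.* Regroup these vectors into cyclically ordered lists:

- ring $0$ is $\xi_{1,1},\dots,\xi_{1,w_1}$, followed by $e_{h+1}$ if $n$ is odd;
- ring $i$, for $0<i<M$, is $\eta_{i,1},\dots,\eta_{i,w_i},\xi_{i+1,1},\dots,\xi_{i+1,w_{i+1}}$;
- ring $M$ is $\eta_{M,1},\dots,\eta_{M,w_M}$.

Put $\lambda_i=\frac n2\sqrt{1-i/M}$. Let $N$ send each vector of ring $i$ to $\lambda_i$ times its successor, with a minus sign at the step from $\eta_{i,w_i}$ to $\xi_{i+1,1}$. On ring $i$, the operator $N$ is $\lambda_i$ times a traceless unitary.

*Error.* If $e_k$ occurs in a vector of ring $i$, then $|k-n/2|=\frac n2\sqrt{s/M}+O(1)$ for some $s\in[0,M]$ with $|s-i|\le1$. Hence $|a_k^2-\lambda_i^2|\le CM^2$. For $i\le M/2$ this gives $|a_k-\lambda_i|^2\le CM^4/\lambda_i^2\le CM$. For $i>M/2$ it gives $|a_k-\lambda_i|^2\le CM^2\le CMi$.

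Let $\zeta$ be a vector of ring $i$. If $\zeta=\xi_{j,t}$ or $\eta_{j,t}$ with $t<w_j$, then $j\in\{i,i+1\}$, the image $J^\dagger\zeta$ lies in block $j$, and

$$\|(J^\dagger-N)\zeta\|\le\max_k|a_k-\lambda_i|+\frac{\pi\lambda_i}{2(w_j-1)}.$$

The maximum runs over the indices occurring in $\zeta$. Every remaining $\zeta$ has the form $\pm e_k$. Then $J^\dagger\zeta$ is $a_k$ times the signed successor of $\zeta$ (recall $a_n=0$), so the error is $|a_k-\lambda_i|$. In all cases

$$\|(J^\dagger-N)\zeta\|^2\le CM(i+1).\tag{6}$$

Since block $j$ lies in the span of rings $j-1$ and $j$, the operator $J^\dagger-N$ connects only equal or adjacent rings.

*Conclusion.* Diagonalise $N$ within each ring and list the eigenvectors ring by ring. Let $W$, $\operatorname{diag}(\nu)$ and $F$ be the matrices of $J^\dagger$, $N$ and $J^\dagger-N$ in this basis. Then (a) and the first parts of (b) and (c) hold.

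By (6) and unitary invariance of the Hilbert–Schmidt norm, the columns of $F$ indexed by $I_i$ have total squared norm at most $CM(i+1)|I_i|$. The rows indexed by $I_i$ have non-zero entries only in columns from $I_{i-1}\cup I_i\cup I_{i+1}$. By (a) they obey the same bound, which proves (c).

Finally, $\alpha\in I_i$ with $i\ge1$ implies $\alpha\ge2m_{i-1}\ge n\sqrt{(i-1)/M}-3$. For large $n$, the condition $\alpha\le3n/4+1$ therefore forces $i/M\le3/4$, and hence $\lambda_i\ge n/4$. ∎

The third fact is that a change of basis can retune a single transition of the ladder in either direction. The new transitions it creates are of higher order.

**Lemma 3.** *Fix $n$, an index $1\le k<n$ and a sign $\beta=\pm1$. There are matrices $J_\varepsilon\sim J$ such that, for $i\ne j$ and $\varepsilon\to0$,*

$$|(J_\varepsilon)_{ij}|^2=\cos^4\!\varepsilon\,|J_{ij}|^2+4\beta a_k\varepsilon^3\,\delta_{i,k}\delta_{j,k+1}+O(\varepsilon^4).$$

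*Proof.* The matrices $J$, $J^\dagger$ and $Z=[J,J^\dagger]=\operatorname{diag}(n+1-2i)_{i=1}^n$ form an $\mathfrak{sl}_2$-triple. Conjugation by $e^{\varepsilon(J-J^\dagger)}$ therefore turns $J$ into

$$J'=\cos^2\!\varepsilon\,J+\cos\varepsilon\sin\varepsilon\,Z-\sin^2\!\varepsilon\,J^\dagger.$$

With $K=\beta\varepsilon^2(E_{k,k+1}-E_{k+1,k})$, put

$$J_\varepsilon=e^{-K}J'e^K=J'+[J,K]+2\beta\varepsilon^3(E_{k,k+1}+E_{k+1,k})+O(\varepsilon^4).$$

The commutator $[J,K]$ is $O(\varepsilon^2)$ and is supported on the diagonal and the second superdiagonal. So the $(i,i+1)$ entry of $J_\varepsilon$ is $a_i\cos^2\varepsilon+2\beta\varepsilon^3\delta_{i,k}+O(\varepsilon^4)$. All other off-diagonal entries are $O(\varepsilon^2)$. Squaring gives the claim. ∎

## 5. New Results

We first lift Theorem 1 to the full quantum system. Related differential inequalities for sums of eigenvalues were used for bosonic Gaussian channels by De Palma et al. (2016).

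**Theorem 2** (generalising Theorem 1). *Let $0\le q\le1$ and let $z$ be cold. If $\rho_0\prec\operatorname{diag}z$, then $\rho\prec\operatorname{diag}z$ for every $\rho\in\overline{\mathfrak{reach}_\Sigma(\rho_0)}$. In particular, $\mathcal T_n\subseteq\mathcal Q_n\subseteq\mathcal P_n$.*

*Proof.* Along a protocol, $\min_{0\le k\le n}u_k$ is continuous and starts at zero. Outside finitely many times it agrees locally with one of the $u_k$. This $u_k$ has non-negative derivative, trivially for $k\in\{0,n\}$ and by (5) otherwise. So all deficits stay non-negative. This property passes to the closure. ∎

In the opposite direction, a long ladder performs every majorisation transition with small error, uniformly in the temperature.

**Theorem 3.** *Let $n\ge2$ and $0\le q\le1$. For any density matrices $\sigma\prec\rho_0$ there is $\rho\in\overline{\mathfrak{reach}_\Sigma(\rho_0)}$ with*

$$\|\rho-\sigma\|_1\le Cn^{-4/3}\log n.$$

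*Proof.* After enlarging $C$, we may assume that $n$ is large. We build an averaged generator that damps all coherences at a rate of order $n^2$, while moving decreasing populations at speed $O(n^{2/3})$.

*The generator.* Take $W$ from Lemma 2 and write $[k]=\{1,\dots,k\}$ and $h=\lfloor n/2\rfloor$. Let $\tau$ be the permutation that fixes $[h]$ pointwise and reverses $h+1,\dots,n$. Let $\mathbb E$ denote the uniform average over three independent choices:

- a permutation $\chi$ that preserves every $I_i$;
- one of the two permutations $\pi=\chi$ and $\pi=\chi\circ\tau$;
- a diagonal matrix $D$ whose diagonal entries are cube roots of unity.

Put $V=D\,(W_{\pi(\alpha)\pi(\beta)})_{\alpha,\beta}\,D^\dagger$ and $\bar L=\mathbb E(L_V+L_{V^\dagger})$. By (Av), $e^{t\bar L}$ is a limit of protocols.

Averaging over $D$ removes every matrix element of the generator, except those between diagonal matrix units and those from an off-diagonal unit to itself. The coefficient of $E_{\alpha\beta}$ in $L_V(E_{\alpha\beta})$ is

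$$V_{\alpha\alpha}\overline{V_{\beta\beta}}-\tfrac12(V^\dagger V)_{\alpha\alpha}-\tfrac12(V^\dagger V)_{\beta\beta}.$$

Its real part is at most $-\frac12|V_{\alpha\alpha}-V_{\beta\beta}|^2$. For $\alpha\ne\beta$ we thus have $\bar L(E_{\alpha\beta})=-\gamma_{\alpha\beta}E_{\alpha\beta}$ with

$$\operatorname{Re}\gamma_{\alpha\beta}\ge\mathbb E\,|W_{\pi(\alpha)\pi(\alpha)}-W_{\pi(\beta)\pi(\beta)}|^2.$$

On diagonals, $\bar L$ acts as the Markov generator $G$ with symmetric rates $\mathbb E\,r_{\pi(\alpha)\pi(\beta)}$, where $r_{\alpha\beta}=|F_{\alpha\beta}|^2+|F_{\beta\alpha}|^2$.

*Coherences.* Let $\alpha\ne\beta$. By Lemma 2(b), the average of $\nu_{\chi(\alpha)}\overline{\nu_{\chi(\beta)}}$ vanishes if $\alpha$ and $\beta$ lie in different intervals. If both lie in $I_i$, it equals $-|\nu_\alpha|^2/(|I_i|-1)$. In either case $\mathbb E|\nu_{\chi(\alpha)}-\nu_{\chi(\beta)}|^2\ge|\nu_\alpha|^2$. Since $\min\{\alpha,\tau(\alpha)\}\le3n/4+1$, we obtain

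$$\mathbb E|\nu_{\pi(\alpha)}-\nu_{\pi(\beta)}|^2\ge n^2/32.$$

By Lemma 2(c), $\mathbb E|F_{\pi(\alpha)\pi(\alpha)}|^2\le CM^2=o(n^2)$ for every $\alpha$. For large $n$, the triangle inequality in mean square now gives

$$\operatorname{Re}\gamma_{\alpha\beta}\ge n^2/64.\tag{7}$$

*Populations.* For $S\subseteq[n]$ put $\operatorname{cut}(S)=\sum_{\alpha\in S,\,\beta\notin S}r_{\alpha\beta}$. We claim that

$$\mathbb E\operatorname{cut}(\chi[k])\le CMk\qquad(1\le k\le n).\tag{8}$$

If $k\in I_0$, then $\chi[k]$ is a uniformly distributed $k$-element subset of $I_0$, and (8) follows from Lemma 2(c). Now let $k\in I_i$ with $i\ge1$. The set $\chi[k]$ contains all earlier intervals and misses all later ones. Every pair contributing to its cut thus has an endpoint in $I_i$, so the cut is at most $CM(i+1)|I_i|$. By Lemma 2(a), $k\ge|I_0|+\dots+|I_{i-1}|\ge c(i+1)|I_i|$. This proves (8).

For $k\le h$ we have $\tau[k]=[k]$. For $k>h$, the set $\tau[k]$ is the union of $[h]$ and the complement of $[n+h-k]$. Cuts are subadditive and invariant under complements, and here $n<2k$. So (8) also holds with $\pi$ in place of $\chi$. For the indicator vector of $[k]$ this means

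$$\|G\mathbf 1_{[k]}\|_1=2\,\mathbb E\operatorname{cut}(\pi[k])\le CMk.$$

A decreasing probability vector can be written as $y=\sum_k(y_k-y_{k+1})\mathbf 1_{[k]}$, with $y_{n+1}=0$ and $\sum_kk(y_k-y_{k+1})=1$. Hence $\|Gy\|_1\le CM$. As $e^{tG}$ is an $\ell^1$-contraction,

$$\|e^{tG}y-y\|_1\le CMt.\tag{9}$$

*The protocol.* Let $y$ be the decreasing spectrum of $\sigma$. By the Schur–Horn theorem, every vector majorised by the spectrum of a Hermitian matrix is the diagonal of a unitary conjugate of that matrix (Marshall et al. 2011, Ch. 9). So we can rotate $\rho_0$ into $\operatorname{diag}y+X$, where $X$ has zero diagonal and Hilbert–Schmidt norm at most $1$. By (7), (9) and $\|\cdot\|_1\le\sqrt n\,\|\cdot\|_2$,

$$\big\|e^{t\bar L}(\operatorname{diag}y+X)-\operatorname{diag}y\big\|_1\le CMt+\sqrt n\,e^{-n^2t/64}.$$

Choose $t=128\,n^{-2}\log n$, and finish with a unitary taking $\operatorname{diag}y$ to $\sigma$. ∎

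The next theorem shows that this rate is optimal, including the logarithm, and that the toy model has no comparable property. One target serves for both claims:

$$y^*=\Big(d_1,\tfrac{d_2+d_3}2,\tfrac{d_2+d_3}2,d_4,\dots,d_n\Big)\in\mathcal P_n.$$

**Theorem 4.** *Let $0<q<1$ and $n\ge3$. Then*

$$\min_{x\in\mathcal Q_n}\|x-y^*\|_1\ge c_q\,n^{-4/3}\log n,\qquad\min_{x\in\mathcal T_n}\|x-y^*\|_1\ge\frac{q^3(1-q)^4}{96}.$$

*Proof.* Take the deficits with respect to $z=d$. They are non-negative by Theorem 2. Put

$$u=u_1+u_3,\qquad\ell=\ell_1+\ell_3,\qquad g=x_2-x_3,\qquad b=d_2-d_3,\qquad\delta=qb/16,$$

where $u_3=\ell_3=0$ if $n=3$. We have $q(1-q)^2\le b\le1$ and $g=b-2u_2+u$. Both $g$ and $u$ are at most $\|x-y^*\|_1$.

*Deficits grow near the target.* Let $\Omega$ be the region where $g<b/2$ and $u<\delta$. There $u_2\ge b/4$. For $k\in\{1,3\}$ with $k<n$, the bracket in (5) is therefore at least $qu_2-2u\ge2\delta$. Thus

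$$\dot u\ge2\delta\ell\quad\text{in }\Omega.\tag{10}$$

Consider a protocol from $d$ that ends in $\Omega$ at time $t_1$. Let $t_0$ be the last time at which it is outside $\Omega$. By (10), $u(t_0)\le u(t_1)<\delta$, and hence $g(t_0)=b/2$.

*The speed of equalisation.* Put $A=|V_{23}|^2$ and $B=|V_{32}|^2$. Every $|V_{ij}|^2$ with exactly one index in $\{2,3\}$ is counted in $\ell$. In (4) with $p=e_2-e_3$, these terms contribute at most $\ell$ in modulus. The two remaining terms add up to

$$-(1+q)(A+B)g+(1-q)(A-B)(x_2+x_3).$$

Consequently

$$-\dot g\le2(A+B)g+|A-B|+\ell.\tag{11}$$

*The toy model.* If $A+B\ne0$, then $x_2$ and $x_3$ occupy adjacent levels $k,k+1$, and $A+B=a_k^2$. The two neighbouring transitions are counted in $\ell$. Since $a_k^2\ge n-1\ge2$,

$$\ell\ge a_{k-1}^2+a_{k+1}^2=2a_k^2-2\ge A+B.$$

By (10) and (11), $-\dot g\le4\ell\le2\dot u/\delta$ in $\Omega$. Integrating from $t_0$ to $t_1$ gives

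$$g+2u/\delta\ge b/2.\tag{12}$$

Outside $\Omega$ this inequality is trivial, so it holds on all of $\mathcal T_n$. It implies $\|x-y^*\|_1\ge b\delta/6=qb^2/96$, which proves the second claim.

*The quantum system.* Here $A,B\le\|J\|^2\le n^2/4$. Moreover,

$$\Big|\sum_j\big(|V_{2j}|^2-|V_{j2}|^2\big)\Big|=\big|[V,V^\dagger]_{22}\big|\le\|[J,J^\dagger]\|=n-1,$$

so $|A-B|\le n+\ell$. Now (11) gives $-\dot g\le n^2g+n+2\ell$. By (10), the function $Y=g+u/\delta+1/n$ satisfies $\dot Y\ge-n^2Y$ in $\Omega$. Together with (10) and Lemma 1, this yields

$$u(t_1)\ge c\,\delta\,n^{2/3}(t_1-t_0)\ge c\,\delta\,n^{-4/3}\log\frac{Y(t_0)}{Y(t_1)}.\tag{13}$$

Let a protocol end at distance $\varepsilon$ from $y^*$. If $\varepsilon>b\delta/(4n)$, the first claim holds because $n^{-1/3}\log n$ is bounded. Otherwise the endpoint lies in $\Omega$, and

$$Y(t_1)\le\frac{1+b/2}n,\qquad Y(t_0)\ge\frac b2+\frac1n.$$

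By concavity, the logarithm in (13) is at least $\log\frac{nb+2}{b+2}\ge\frac b{b+2}\log n$. Since $\varepsilon\ge u(t_1)$, the first claim follows for all protocols, and hence on $\mathcal Q_n$. ∎

Theorems 3 and 4 separate the two models for large $n$. Lemma 3 separates them already for a qutrit.

**Theorem 5.** *Let $0<q<1$. Then $\mathcal T_2=\mathcal Q_2=\mathcal P_2$, whereas $\mathcal T_n\subsetneq\mathcal Q_n\subsetneq\mathcal P_n$ for every $n\ge3$.*

*Proof.* The case $n=2$ is well known (Bergholm et al. 2016): relaxation from the swapped Gibbs vector sweeps out the whole segment. Let $n\ge3$. Theorem 4 gives $y^*\notin\mathcal Q_n$, so it remains to find a point of $\mathcal Q_n\setminus\mathcal T_n$. In the notation of the previous proof, define

$$\Psi=u-\frac{u_2}{1+\kappa u_2},\qquad\kappa=\frac8{b\delta},$$

and let $x$ minimise $\Psi$ on $\mathcal T_n$. We show that coherent control lowers $\Psi$ further.

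*Locating the minimiser.* Swap the second and third entries of $d$ and let the system relax. Initially $\Psi=0$ and $\dot\Psi=-\dot x_1-\dot x_3=-a_2^2(d_2-qd_3)<0$. So the minimum is negative, and at $x$ we have $u<u_2$ and $u<1/\kappa$.

The first inequality gives $x_2<d_2$ and $x_3>d_3$. The second gives $x_1>d_2$ and, by (12), $g\ge b/4$. In particular $u<qg$. For $n\ge4$ it follows that $x_4\le d_4+u<q(x_3+g)$. Altogether,

$$x_1>x_2>x_3>qx_2>x_4,\tag{14}$$

where the last inequality is omitted for $n=3$.

The gradient of $\Psi$ at $x$ is

$$p=-(2-\mu,\,1-\mu,\,1,\,0,\dots,0),\qquad\mu=(1+\kappa u_2)^{-2}\in(0,1).$$

By (4), the rate of change of $\Psi$ at $x$ is

$$\Phi(V)=\sum_{i\ne j}|V_{ij}|^2\psi_{ij},\qquad\psi_{ij}=(p_i-p_j)(x_j-qx_i).$$

*Some permutation has $\Phi\le0$.* Otherwise, by continuity, there is a ball around $x$, not containing $d$, in which $\dot\Psi$ has a positive lower bound along all toy trajectories. Speeds are bounded. So a trajectory from $d$ that ends sufficiently near $x$ spends a fixed final time interval in this ball. At the start of that interval, $\Psi$ is smaller than at the end by a fixed amount. Letting the endpoint tend to $x$ contradicts minimality.

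Fix such a permutation $\pi$, with level $k$ carrying $x_{\pi(k)}$. Its rate is

$$\Phi_\pi=\sum_ka_k^2\,\psi_{\pi(k)\pi(k+1)}\le0.$$

*Some summand is non-zero.* Each of $p_1,p_2$ differs from all other entries of $p$. By (14), $\psi_{2j}\ne0$ for $j\ne2$, $\psi_{i2}\ne0$ for $i\ge3$, and $\psi_{i1}\ne0$ for $i\ne1$. If all summands vanished, the first of these facts would force $\pi(n)=2$, and the second would force $\pi(n-1)=1$. The third would then fail at $k=n-2$.

*Retuning.* Choose $k$ with $\psi:=\psi_{\pi(k)\pi(k+1)}\ne0$. Apply Lemma 3 with $\beta=-\operatorname{sign}\psi$, and put $V_{\pi(i)\pi(j)}=(J_\varepsilon)_{ij}$. For small $\varepsilon>0$,

$$\Phi(V)=\cos^4\!\varepsilon\;\Phi_\pi-4a_k|\psi|\varepsilon^3+O(\varepsilon^4)<0.$$

Since $x\in\mathcal Q_n$, the closed reachable set of $\Sigma$ contains a state of spectrum $x$ with an eigenbasis in which $J$ has the matrix $V$. Let this state relax. Its three largest eigenvalues are simple by (14), so $\Psi$ has initial derivative $\Phi(V)<0$. After a short time the spectrum lies in $\mathcal Q_n\setminus\mathcal T_n$. ∎

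The results combine as follows.

**Corollary 6.** *Fix $0<q<1$.*

*(i) For $n\ge3$ one has $c_qn^{-4/3}\log n\le\operatorname{gap}(\mathcal Q_n)\le Cn^{-4/3}\log n$ and $\operatorname{gap}(\mathcal T_n)\ge q^3(1-q)^4/96$.*

*(ii) For $n\ge3$, the $\ell^1$-Hausdorff distance between $\mathcal T_n$ and $\mathcal Q_n$ is at least $c_q$.*

*(iii) Suppose that $\rho_0$ has a cold spectrum $z$, or that $\rho_0\prec\operatorname{diag}d$, in which case put $z=d$. Then $\overline{\mathfrak{reach}_\Sigma(\rho_0)}$ is contained in $\{\rho:\rho\prec\operatorname{diag}z\}$ and comes within $Cn^{-4/3}\log n$ of each of its points in trace norm.*

*Proof.* Part (i) follows from Theorems 3 and 4. Part (ii) follows from (i) for large $n$, and from Theorem 5 for the finitely many remaining $n$. Part (iii) follows from Theorems 2 and 3. In its second case, first diagonalise $\rho_0$ and let it relax to $d$. ∎

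*Conclusion and Outlook.* From equilibrium, the majorisation bound found for the toy model describes the coherently controlled ladder up to an error that vanishes with $n$, while the toy model itself stays a fixed distance away. The exponent $4/3$ comes from two competing rates. Equalising two eigenvalues takes a time of order $n^{-2}\log n$, and meanwhile the planar uncertainty relation forces a leak at a rate of order $n^{2/3}$. We have not determined the exact shape of $\mathcal Q_n$, the asymptotic reachable sets of initial states outside Corollary 6(iii), or the number of control pulses needed to attain the optimal rate.

## References

- Berg, I.D. (1975). On approximation of normal operators by weighted shifts. *Michigan Math. J.* 21, 377–383.
- Bergholm, V., Wilhelm, F.K., and Schulte-Herbrüggen, T. (2016). Arbitrary $n$-qubit state transfer implemented by coherent control and simplest switchable local noise. arXiv:1605.06473.
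- Dammeier, L., Schwonnek, R., and Werner, R.F. (2015). Uncertainty relations for angular momentum. arXiv:1505.00049.
- De Palma, G., Trevisan, D., and Giovannetti, V. (2016). Passive states optimize the output of bosonic Gaussian quantum channels. *IEEE Trans. Inf. Theory* 62, 2895–2906.
- Dirr, G., vom Ende, F., and Schulte-Herbrüggen, T. (2019). Reachable sets from toy models to controlled Markovian quantum systems. arXiv:1905.01224.
- Dive, B., Burgarth, D., and Mintert, F. (2015). Isotropy and control of dissipative quantum dynamics. arXiv:1509.07163.
- He, Q.Y., Peng, S.-G., Drummond, P.D., and Reid, M.D. (2011). Planar quantum squeezing and atom interferometry. arXiv:1101.0448.
- Herrera, D. (2022). Constructing nearby commuting matrices for reducible representations of $su(2)$ with an application to Ogata's theorem. arXiv:2212.06012.
- Kato, T. (1980). *Perturbation Theory for Linear Operators.* Springer.
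- Malvetti, E. (2024). Provably time-optimal cooling of Markovian quantum systems. arXiv:2403.05285.
- Malvetti, E., vom Ende, F., Dirr, G., and Schulte-Herbrüggen, T. (2023). Reachability, coolability, and stabilizability of open Markovian quantum systems with fast unitary control. arXiv:2308.00561.
- Marshall, A.W., Olkin, I., and Arnold, B.C. (2011). *Inequalities: Theory of Majorization and Its Applications.* 2nd ed., Springer.
- Rooney, P., Bloch, A.M., and Rangan, C. (2018). Flag-based control of orbit dynamics in quantum Lindblad systems. arXiv:1602.06353.
- Schulte-Herbrüggen, T., vom Ende, F., and Dirr, G. (2020). Exploring the limits of open quantum dynamics I: Motivation, new results from toy models to applications. arXiv:2003.06018.
- Styliaris, G., Alhambra, Á.M., and Zanardi, P. (2019). Mixing of quantum states under Markovian dissipation and coherent control. arXiv:1811.06575.
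- vom Ende, F. and Dirr, G. (2022). The $d$-majorization polytope. *Linear Algebra Appl.* 649, 152–185.
- vom Ende, F., Malvetti, E., Dirr, G., and Schulte-Herbrüggen, T. (2023). Exploring the limits of controlled Markovian quantum dynamics with thermal resources. arXiv:2303.01891.
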